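# Sequential Semi-automatic ABC: Approximately Sufficient Summaries for i.i.d. Data in Models of Finite Hellinger Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate Bayesian computation (ABC) can combine many data sets by summarising and matching them one at a time. We ask when this recovers the true posterior, and at what cost. We consider $m$ independent, identically distributed data sets from any model of finite Hellinger doubling dimension, with any prior. No smoothness, identifiability or central limit theorem is assumed. Our method draws $k$ parameter values from the current ABC posterior, and summarises each of the next data sets by a regression estimate of the posterior probabilities of these values. The ABC posterior is calibrated however poor the regressions are. Suppose that their relative error is below a threshold depending only on $k$, and that $m$ is large compared with $k$. Then the expected total variation distance to the true posterior is at most a constant times a negative power of $k$, uniformly in $m$, and for fixed $k$ an acceptance needs $O(\log m)$ simulations on average. Two lower bounds complete the picture. For a triangular location model, every sequential noisy ABC scheme of cost $o(\log m)$ has error tending to one. For a change-point model, the same is true of every scheme whose summaries are fixed in advance and have cost $\exp\{o(\sqrt m)\}$.

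## 1 Introduction

### 1.1 Background

ABC replaces evaluation of a likelihood by comparison of simulated and observed summary statistics. Coarse summaries lose information, while detailed ones are rarely matched. The central problem is to find summaries that are cheap to match and close to sufficient.

Fearnhead and Prangle (2012) doubted that approximately sufficient statistics could be found by any general method, and proposed two weaker goals. The ABC posterior should be *calibrated*, which they achieved by adding noise to the summaries. It should also be *accurate* under quadratic loss, which led them to use regression estimates of posterior means as summaries. They recommended noisy ABC above all for combining many data sets, with the posterior from one analysis serving as the prior for the next. They did not determine how far the result is from the true posterior.

Later theory mostly concerns regular problems. Li and Fearnhead (2018) and Frazier et al. (2018) obtain normal limits from a central limit theorem for given summaries, so their benchmark is the information in those summaries. Dean et al. (2014) quantify the Fisher information lost by noisy ABC in smooth models. Barthelmé and Chopin (2014) and White et al. (2015) develop algorithms that match one piece of data at a time. Chen et al. (2021) retrain summaries as inference proceeds, and Li and Tang (2026) give non-asymptotic guarantees for learned low-dimensional summaries. Bansal et al. (2026) study how much information a summary of the whole sample must carry. We know of no construction shown to preserve the full posterior at low cost for regular, discontinuous and singular models alike.

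### 1.2 Noisy ABC for Multiple Data Sets

Let the true parameter $\theta_0$ have prior $\pi$ on $\Theta$. Given $\theta_0$, the data sets $\mathbf y=(y_1,\ldots,y_m)$ are independent with law $P_{\theta_0}$. All spaces are standard Borel, and expectations average over the prior, the data and any added randomness. We write $\|P-Q\|=\sup_B|P(B)-Q(B)|$.

A *noisy summary* of a data set $y$ is a draw $z$ from a density $K(z|y)$ with respect to some measure $dz$. This includes adding noise to a statistic, and also reporting a discrete statistic exactly. Let $K^*(z)\ge\sup_yK(z|y)$ be an envelope. An ABC step draws $\theta$ from the current posterior, simulates $y'$ from $P_\theta$, and accepts with probability $K(z|y')/K^*(z)$. If $q$ is the predictive density of $z$, an acceptance takes $K^*(z)/q(z)$ simulations on average. Averaging over $z$ leads us to define the *cost* of the kernel as
$$
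N=\int K^*(z)\,dz .
$$
This bounds the mean number of simulations per acceptance, with equality if $q>0$ wherever $K^*>0$. A statistic with $N$ values has cost $N$. For the smallest envelope, $\log N$ is the maximal leakage of Issa et al. (2020).

A *sequential scheme* summarises $y_t$ with a kernel $K_t$ that may depend on the earlier summaries and on simulations. Let $T$ be the record of all its simulations, kernels and summaries. The ABC posterior is
$$
\pi_{\rm ABC}(d\theta)\propto\pi(d\theta)\,q_\theta(T),\qquad q_\theta(T)=\prod_{t=1}^m\int K_t(z_t|y)P_\theta(dy).\tag{1}
$$
We treat (1) as exact until Section 3.1, where we deal with Monte Carlo error.

**Lemma 1.** *For any sequential scheme, $\pi_{\rm ABC}$ is the law of $\theta_0$ given $T$, and so is calibrated. Given $\theta_0$ and $T$, the data sets are independent with laws $P^t_{\theta_0}$, where $P^t_\theta(dy)\propto K_t(z_t|y)P_\theta(dy)$.*

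**Proof:** The joint law is the product of $\pi(d\theta_0)$, the terms $P_{\theta_0}(dy_t)K_t(z_t|y_t)dz_t$, and terms for the choices of the scheme, which involve only $T$. Both claims follow from this factorisation. $\square$

The first claim is the calibration argument of Fearnhead and Prangle. The lemma applies equally after any number of data sets.

### 1.3 Approach and Outline

We show that, for models of finite dimension, calibration and accuracy imply the stronger goal that they were meant to replace. Accuracy has to be measured for a suitable regression problem, that of deciding which of $k$ draws from the current ABC posterior produced a single data set.

Section 2 proves this result, with a bound that is uniform over priors and over models of a given dimension. Section 3 gives an algorithm of cost $O(\log m)$ that meets the accuracy requirement whenever its regressions do. Section 4 describes the models covered, and proves that neither the factor $\log m$ nor the retraining can be removed in general. We end with a discussion.

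Several ingredients come from elsewhere. Posterior probabilities of finitely many hypotheses were used as summaries by Prangle et al. (2014) and Cranmer et al. (2015). Metric dimension and tests between Hellinger balls are due to Le Cam (1973) and Birgé (1983). Reconstructing observations from an estimate goes back to Le Cam (1974). Our analysis of posterior draws is in the spirit of Russo and Van Roy (2016).

The closest results are those of Bhatt et al. (2021) and Pensia et al. (2024). For two hypotheses they show that logarithmically many quantisation levels are sufficient, and can be necessary, to keep a constant fraction of the information. They also give bounds for larger finite families. We preserve the whole posterior, over a continuum of parameter values, at the same logarithmic order.

## 2 Accuracy and Approximate Sufficiency

### 2.1 The Dimension of a Model

Let $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, and write $H(\theta,\theta')$ for $H(P_\theta,P_{\theta'})$. Recall that $\|P-Q\|\le H(P,Q)\le\sqrt2$. Also $H^2$ is jointly convex, is subadditive over products, and is not increased by Markov kernels. Distances in $\Theta$ refer to $H$.

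The model has *dimension at most $D$* if, for every $r>0$, each subset of $\Theta$ of diameter at most $r$ can be covered by $2^D$ sets of diameter at most $r/2$. Then, for $A\ge1$, a set of diameter $Ar$ can be partitioned into at most $(2A)^D$ sets of diameter at most $r$.

An *$r$-net* is a maximal set of points whose pairwise distances exceed $r$. Every parameter value is within $r$ of the net, and a set of diameter $Ar$ contains at most $(2A)^D$ net points. Below, $C$ denotes constants depending only on $D$.

### 2.2 Accuracy of a Summary

Fix *training values* $\theta_1,\ldots,\theta_k$, and let $\Delta$ be their diameter. Choose a label $a$ uniformly, draw $Y$ from $P_{\theta_a}$, and draw $Z$ from $K(\cdot|Y)$. Write $\bar P$ for the law of $Y$.

Let $w(y)$ be the vector of posterior probabilities of the labels given $Y=y$. It is the posterior mean of the indicator vector of the label, whose prior mean is $u=(1/k,\ldots,1/k)$. Put $\bar w(Z)=\mathrm E\{w(Y)|Z\}$ and
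$$
\sigma^2=\mathrm E|w(Y)-u|^2,\qquad \lambda^2=\mathrm E|w(Y)-\bar w(Z)|^2 .
$$
Thus $\sigma^2$ is the reduction in quadratic loss due to one data set, and $\lambda^2\le\sigma^2$ is the part of it that the summary gives up.

Let $R(\cdot|z)$ be the law of $Y$ given $Z=z$. For any $\theta$, consider two laws for a pair $(y,z)$. Under the first, $y\sim P_\theta$ and $z\sim K(\cdot|y)$. We denote the resulting law of $z$ by $P_\theta K$. Under the second, $z\sim P_\theta K$ and $y\sim R(\cdot|z)$. Let $e(\theta)$ be the Hellinger distance between these two laws, and put $e_*=\max_ae(\theta_a)$. The triangle inequality gives
$$
|e(\theta)-e(\theta')|\le2H(\theta,\theta'),\qquad H(P_\theta K,P_{\theta'}K)\ge H(\theta,\theta')-e(\theta)-e(\theta').\tag{2}
$$

**Lemma 2.** *We have $e_*^2\le4k^2\lambda\sigma$ and $\sigma\le2\Delta$.*

**Proof:** At $\theta_a$, the two laws have densities $kw_a(y)$ and $k\bar w_a(z)$ with respect to the law of $(Y,Z)$. Hence $e(\theta_a)^2=k\,\mathrm E(\sqrt{w_a}-\sqrt{\bar w_a})^2$. For $x,x'\ge0$,
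$$
(\sqrt x-\sqrt{x'})^2\le2k(x-x')^2+2k|x-x'|\,|x-1/k|.
$$
To see this, bound the left side by $(x-x')^2/x$ if $x\ge1/(2k)$, and by $|x-x'|$ otherwise. The Cauchy–Schwarz inequality gives $e(\theta_a)^2\le2k^2(\lambda^2+\lambda\sigma)\le4k^2\lambda\sigma$. Finally, by convexity,
$$
\sigma^2\le4\sum_a\mathrm E(\sqrt{w_a}-k^{-1/2})^2=\frac4k\sum_aH(P_{\theta_a},\bar P)^2\le4\Delta^2.\qquad\square
$$

### 2.3 Recovering the True Posterior

A *$(k,h,b)$-scheme* splits the data sets into fixed consecutive blocks, of lengths $b_j\le b$. At the start of each block it draws $k$ training values independently from the current ABC posterior. It then uses, for each data set in the block, a kernel satisfying
$$
\mathrm E(\lambda^2\mid\text{earlier record and training values})\le h^2(\sigma^2+1/m).\tag{3}
$$
The expectation allows the kernel to be built from simulations.

**Theorem 1.** *Let $k\ge2$, $m\ge3$, $h\le16^{-k-4}$ and $b(\log m)^{10}\le mk^{-8}$. For every model of dimension at most $D$, every prior and every $(k,h,b)$-scheme,*
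$$
\mathrm E\,\|\pi_{\rm ABC}-\pi(\cdot|\mathbf y)\|\le C\,k^{-1/(24D+12)},
$$
*where $C$ depends only on $D$.*

**Proof:** The idea is to reconstruct the data from the record $T$. The training values come to lie within order $m^{-1/2}$ of $\theta_0$. When $k$ is large one of them is usually much closer, and then $e(\theta_0)$ is a small multiple of $m^{-1/2}$. The remaining data sets are few enough to be reconstructed from a point estimate. See Appendix B. $\square$

The scheme does not need to know $D$, the distance $H$ or the rate of convergence. The main difficulty is that the summaries depend on the posterior that they produce. A summary trained on one region may confuse it with another, and errors at many scales might accumulate. The next lemma rules this out, with a constant that does not depend on $k$.

Choose block $j$ with probability $b_j/m$, independently of everything else. Let $\phi(A)$ be the probability that its first training value is further than $Am^{-1/2}$ from $\theta_0$.

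**Lemma 3.** *Suppose that the model has dimension at most $D$, and that $k\ge2$, $m\ge3$ and $h\le16^{-k-4}$. Put $\kappa=b(\log m)^{10}/m$. Then every $(k,h,b)$-scheme satisfies*
$$
\phi(A)\le C(A^{-1/2}+\kappa^{1/4}),\qquad A\ge1.
$$

**Proof:** See Appendix A. $\square$

## 3 Sequential Semi-automatic ABC

To satisfy (3) we estimate $w$ by regression and round the result. A fixed bandwidth is unsuitable. The information may lie in small deviations of $w(y)$ from $u$ that occur often, or in large ones that occur rarely. We therefore round to a fixed relative precision.

Let $h\le1$ and $I=\lceil\frac12\log_2m\rceil$. For $i=0,\ldots,I$, choose at most $(13/h)^k$ points that approximate every point of the Euclidean ball $\{v:|v-u|\le2^{-i}\}$ to within $h2^{-i}/6$. This is possible by the usual volume argument. Given a probability vector $v$, take the smallest of these balls that contains it, and let $[v]$ be the nearest of the points chosen for that ball. Then
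$$
|[v]-v|\le(h/3)\max(|v-u|,m^{-1/2}).\tag{4}
$$

---

**Algorithm 1: Sequential semi-automatic ABC**

**Input:** Data sets $y_1,\ldots,y_m$, split into blocks of length at most $b$. An integer $k$ and a precision $h$.

**Initialise:** Set the current posterior equal to the prior.

**Iterate:** For each block,

1. Draw $\theta_1,\ldots,\theta_k$ from the current posterior.
2. Simulate pairs $(a,y)$, with $a$ uniform and $y\sim P_{\theta_a}$. Regress the indicator vector of $a$ on $y$, obtaining a probability vector $\hat w(y)$.
3. For each $y_t$ in the block, set $z_t=[\hat w(y_t)]$. Update the posterior by the ABC step that accepts $y'$ when $[\hat w(y')]=z_t$.

**Output:** The final ABC posterior.

---

Our requirement on step 2 is that, given the earlier record and the training values,
$$
\mathrm E|\hat w(Y)-w(Y)|^2\le(h/3)^2(\sigma^2+1/m).\tag{5}
$$

**Theorem 2.** *Each kernel of Algorithm 1 has cost at most $(13/h)^k(2+\log_2m)$. If (5) holds, the algorithm is a $(k,h,b)$-scheme.*

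*Consequently, if $N_m/\log m\to\infty$, then $k$, $h$ and $b$ can be chosen, without reference to the model, so that the cost is eventually at most $N_m$ and*
$$
\mathrm E\,\|\pi_{\rm ABC}-\pi(\cdot|\mathbf y)\|\to0
$$
*for every model of finite dimension and every prior, provided that (5) holds.*

**Proof:** The cost is at most the number of rounded values. Put $s^2=\sigma^2+1/m$, and take $L^2$ norms over both $Y$ and the training simulations. By (4) and (5),
$$
\|[\hat w]-w\|_2\le(1+h/3)\|\hat w-w\|_2+hs/3\le hs.
$$
A conditional mean minimises quadratic loss, so $\bar w(Z)$ is at least as close to $w$ as $Z=[\hat w]$ is. This gives (3). For the last claim, apply Theorem 1 with $h=16^{-k-4}$, $b=1$ and $k\to\infty$ slowly enough. $\square$

Because the bound is uniform over priors, it has a version in which no prior appears.

**Corollary 1.** *For each $D$ and $\epsilon>0$ there are $c$ and $m_0$ with the following property. For any model of dimension at most $D$ and any $m\ge m_0$, some sequential scheme reduces each data set to at most $\log_2\log m+c$ bits, and permits a reconstruction $\tilde{\mathbf y}$ from its record such that*
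$$
\sup_\theta\|\mathrm{Law}_\theta(\tilde{\mathbf y})-P_\theta^{\otimes m}\|\le\epsilon .
$$

**Proof:** Take an $\epsilon/(4\sqrt m)$-net, which is finite. For each prior on the net, use Algorithm 1 with $\hat w=w$, $b=1$, $h=16^{-k-4}$ and $k$ large. By (8) in Appendix B, the prior mean of the reconstruction error is at most $\epsilon/4$. By the minimax theorem and the convexity of total variation, a finite mixture of these procedures has error at most $\epsilon/2$ at each net point. Replacing $\theta$ by its nearest net point changes each of the two laws by at most $\epsilon/4$. $\square$

So the summaries are approximately sufficient in Le Cam's sense, simultaneously for all decision problems with loss in $[0,1]$.

### 3.1 Total Simulation Cost

Condition (5) is an assumption about the regression method, and it concerns only one data set at a time. Suppose, for example, that the functions $w_a$ lie in a known class of $[0,1]$-valued functions whose pseudo-dimension is bounded for fixed $k$. Least squares on $M$ pairs then has mean squared error $O(M^{-1}\log M)$ (Györfi et al., 2002, Chapter 11), and projecting onto the probability vectors can only reduce this. So $M=O(m\log m)$ suffices. For fixed $k$, Theorem 1 permits $O\{(\log m)^{10}\}$ blocks, and the total training cost is then linear in $m$ up to logarithmic factors.

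It remains to draw from (1). Take $n_1$ values from the prior. For each value and each $t$, simulate $n_2$ data sets and find the proportion whose summary equals $z_t$. Select one of the values with probability proportional to the product of its proportions, or arbitrarily if all products vanish.

**Theorem 3.** *Consider a model of dimension at most $D$, and a sequential scheme whose summaries take at most $N$ values. Let $0<\eta<1$. There is a constant $C$ such that, if $n_1\ge Cm^{D/2}\eta^{-D-3}$ and $n_2\ge mN/\eta$, the law of the selected value given $T$ has expected total variation distance at most $6\eta$ from $\pi_{\rm ABC}$.*

**Proof:** See Appendix C. $\square$

This applies to the intermediate posteriors too. If Algorithm 1 has $B$ blocks, it needs $kB+1$ posterior draws to produce one output. Make each of them with $\eta=\epsilon/(kB+1)$. The resulting algorithm can be coupled to the exact one so that they differ with probability at most $6\epsilon$. For fixed $k$, $h$ and $\epsilon$, and the number of blocks above, these draws use $O(m^{2+D/2})$ simulations, up to logarithmic factors.

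### 3.2 Why Not Use the Regression Directly?

The ratios $\hat w_a/\hat w_{a'}$ estimate likelihood ratios, so one might multiply them across data sets and dispense with ABC. However, (5) permits a systematic error of order $hm^{-1/2}$ in each factor. Over $m$ data sets this gives an error of order $h\sqrt m$ in the log-likelihood ratio. ABC applies the same fitted function to observed and simulated data, so a systematic error affects both alike.

## 4 Examples

### 4.1 Models of Finite Dimension

Let $\Theta\subset\mathbb R^p$ be compact, and write $\asymp$ for equality up to constant factors. If
$$
H(\theta,\theta')\asymp\sum_{i=1}^p|\theta^{(i)}-\theta'^{(i)}|^{\alpha_i},\qquad\alpha_i>0,
$$
then subdividing boxes shows that the dimension is finite. Regular parameters have $\alpha_i=1$, and locations of jumps, such as the endpoints of a uniform distribution, have $\alpha_i=1/2$. Cusps and poles give other exponents. Different coordinates may be of different types.

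The dimension is also finite whenever the square root $F_\theta$ of the density is a real-analytic map from a neighbourhood of $\Theta$ into $L^2$. This allows singular Fisher information and non-identifiable parameters.

To see this, consider the functions $f_v(\theta,\theta')=\langle v,F_\theta-F_{\theta'}\rangle$ for unit vectors $v$. Near any point of $\Theta^2$ they have uniformly bounded holomorphic extensions. The ring of germs is Noetherian, so finitely many of them generate the same ideal as the whole family. By Cartan's theorem (Gunning and Rossi, 1965, Section II.D), a bounded holomorphic function whose germ lies in this ideal is a combination of the generators on a fixed smaller neighbourhood, with coefficients bounded by a constant times its supremum. Compactness now gives $H=\sup_v|f_v|\asymp\max_l|f_{v_l}|$ for finitely many $v_l$. Thus the model is bi-Lipschitz equivalent to a subset of a Euclidean space.

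### 4.2 A Triangular Location Model

Both lower bounds rest on bounding the Fisher information in a summary, an approach used for quantised data by Barnes et al. (2020).

**Lemma 4.** *Consider a model of finite dimension with a uniform prior on $[0,1]$. Suppose that, for each $A$, all Hellinger balls of radius $Am^{-1/2}$ have Lebesgue measure $O(\ell_m)$. Consider sequential schemes for which $q_\theta(T)$ is absolutely continuous in $\theta$, and let $\mathcal I_m$ be the prior mean of the Fisher information in $T$. If $\ell_m(1+\sqrt{\mathcal I_m})\to0$, then $\mathrm E\|\pi_{\rm ABC}-\pi(\cdot|\mathbf y)\|\to1$.*

**Proof:** We have $\sup_\theta q_\theta\le\int_0^1(q_\theta+|\partial_\theta q_\theta|)\,d\theta$. Integrate over $T$ and use the Cauchy–Schwarz inequality. This shows that the maximum of the ABC posterior density has mean at most $1+\sqrt{\mathcal I_m}$.

Fix $\epsilon>0$. Apply Lemma 3 to a separate run of Algorithm 1 on the same data, with $k=2$, $b=1$ and $\hat w=w$. For some $A$ and all large $m$, this gives a random ball of radius $Am^{-1/2}$ whose true posterior probability has mean at least $1-\epsilon$. Its ABC posterior probability has mean $O\{\ell_m(1+\sqrt{\mathcal I_m})\}$, which tends to zero. $\square$

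Let a data set be one observation with density $f(y-\theta)$, where $f(x)=(1-|x|)_+$, and let the prior be uniform on $[0,1]$. With $\delta=|\theta-\theta'|$,
$$
H(\theta,\theta')^2\asymp\delta^2\int_0^1\frac{dx}{x+\delta}\asymp\delta^2\log(e/\delta).
$$
Subdividing intervals shows that the dimension is finite, and we can take $\ell_m=(m\log m)^{-1/2}$.

**Theorem 4.** *In this model, every sequential scheme whose kernels have cost at most $N_m=o(\log m)$ satisfies $\mathrm E\|\pi_{\rm ABC}-\pi(\cdot|\mathbf y)\|\to1$.*

**Proof:** Fix a kernel and a value $z$. Put $a(y)=K(z|y)/K^*(z)$ and $g_z(\theta)=\int a\,dP_\theta$, so that the summary has density $K^*(z)g_z(\theta)$. Let $a_+$ and $a_-$ be the integrals of $a$ over $[\theta,\theta+1]$ and $[\theta-1,\theta]$. Then $g_z'=a_+-a_-$. Since $0\le a\le1$, we also have $g_z\ge(a_+^2+a_-^2)/2$.

Hence $(g_z')^2\le2g_z$, and the Fisher information of the summary is at most $2N_m$. Successive scores are martingale differences, so $\mathcal I_m\le2mN_m$. Now apply Lemma 4. $\square$

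Theorems 2 and 4 identify $\log m$ as the exact order of cost for this model, and as the worst case over models of finite dimension.

### 4.3 A Change-point Model

Let a data set be a step signal observed in white noise,
$$
dy(s)=\mathbb I(s\le\theta)\,ds+dW(s),\qquad0\le s\le2,
$$
with a uniform prior on $[0,1]$. Here $H^2=2\{1-\exp(-|\theta-\theta'|/8)\}\asymp|\theta-\theta'|$. So the dimension is finite, and we can take $\ell_m=1/m$.

**Theorem 5.** *In this model, suppose that the kernels $K_1,\ldots,K_m$ are chosen independently of the data and have cost at most $N_m$. If $\log N_m=o(\sqrt m)$, then $\mathrm E\|\pi_{\rm ABC}-\pi(\cdot|\mathbf y)\|\to1$.*

**Proof:** Appendix D shows that, for a kernel of cost $N$, the prior mean of the Fisher information is at most a constant times $\log^2(e^2N)$. Given the kernels and $\theta_0$, the summaries are independent, so $\mathcal I_m=O\{m\log^2(e^2N_m)\}$. Now apply Lemma 4. $\square$

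This covers all summaries of individual data sets that are fixed in advance, of any dimension, including exact posterior means under the prior. Retraining reduces the cost of attaining a given small error from at least $\exp(c\sqrt m)$ to $O(\log m)$. The regression needed for it is a multinomial logistic regression on $y(\theta_1),\ldots,y(\theta_k)$.

## 5 Discussion

For independent, identically distributed data sets from a model of finite dimension, approximately sufficient summaries can be constructed by one general method. It needs regressions on single data sets, with a relative error that does not have to shrink as data accumulate. The ABC posterior remains calibrated if these regressions fail.

The constants in our bounds are very large, and the values of $k$, $h$ and $b$ used in the proofs are not advice on tuning. Our lower bounds concern the cost of an acceptance, for schemes that summarise one data set at a time. We do not claim that the total cost in Section 3.1 is optimal.

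The method uses $k$ posterior means where Fearnhead and Prangle use one per parameter. It would be useful to know when the smaller number suffices in sequential use. Data sets with different distributions, or with dependence between them, are also not covered here.

## Appendix

Lemma 2 and (3) give $\mathrm E(e_*^2\mid\cdot)\le16k^2h(\Delta^2+1/m)$. So when $h\le16^{-k-4}$, in every block,
$$
\mathrm E(e_*^2\mid\text{earlier record and training values})\le4^{-k-6}(\Delta^2+1/m).\tag{6}
$$

### Appendix A: Proof of Lemma 3

We use the following fact (Le Cam, 1986, Section 16.4). Suppose that two Hellinger balls of probability measures are at distance at least $s$. If $\Lambda$ and $\Lambda'$ are mixtures of $n$-fold products of members of the respective balls, then $1-H(\Lambda,\Lambda')^2/2\le(1-s^2/2)^n$.

Let $Q_j$ be the ABC posterior at the start of block $j$, and put $F_j(r)=(Q_j\otimes Q_j)(H>r)$. By Lemma 1, given the earlier record, $\theta_0$ and the training values are independent draws from $Q_j$. Hence $\phi(A)=m^{-1}\sum_jb_j\mathrm EF_j(r_0)$, where $r_0=Am^{-1/2}$.

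Fix $0<\alpha\le1$, and put $r_i=2^ir_0$ and $\alpha_i=\alpha/(i+1)^2$. If $F_j(r_0)>\alpha$, define the *level* of block $j$ as the largest $i$ with $F_j(r_i)>\alpha_i$. Since $H\le\sqrt2$, any level satisfies $2^i\le\sqrt{2m}$. We bound the time spent at each level.

Fix $i$, and write $r=r_i$. Partition $\Theta$ into cells according to the nearest point of an $(r/16)$-net. The cells have diameter at most $r/8$. Condition on a record for which block $j$ has level $i$.

*Two separated cells have substantial mass.* Since $F_j(2r)\le\alpha_{i+1}$, there is a point $x$ with $Q_j\{H(x,\cdot)>2r\}\le\alpha_{i+1}$. A pair drawn from $Q_j$ has distance in $(r,2r]$ with probability at least $\alpha_i-\alpha_{i+1}\ge2\alpha/(i+2)^3$. Both members are further than $2r$ from $x$ with probability at most $\alpha_{i+1}^2\le\alpha/(i+2)^3$. So, with probability at least $\alpha/(i+2)^3$, the members are more than $r$ apart and both are within $4r$ of $x$.

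At most $288^D$ cells meet the ball of radius $4r$ about $x$. Therefore two of them, $V$ and $V'$, contain points more than $r$ apart and satisfy
$$
Q_j(V)Q_j(V')\ge\beta:=288^{-2D}\alpha/(i+2)^3 .
$$

*The kernel often separates these cells.* With probability at least $\beta$, we have $\theta_1\in V$ and $\theta_2\in V'$. By the maximality of $i$, $F_j(2^kr)\le(k+1)^{-2}$. The ball of radius $2r$ about $x$ has mass at least $1/2$, so
$$
Q_j\{H(x,\cdot)>(2^k+2)r\}\le2(k+1)^{-2}.
$$
With probability at least $1/2$, therefore, all the other training values are within $(2^k+2)r$ of $x$, and then $\Delta\le2^{k+2}r$. In that case (6), Markov's inequality and $r^2\ge1/m$ show that $e_*\le r/8$ with probability at least $1/2$. These events occur together with probability at least $\beta/4$.

When they do, $H(\theta_1,\theta_2)\ge3r/4$, and (2) gives $H(P_{\theta_1}K,P_{\theta_2}K)\ge r/2$. For $\theta\in V$, the law $P_\theta K$ lies in the ball of radius $r/8$ about $P_{\theta_1}K$, and similarly for $V'$. These two balls are at least $r/4$ apart. Let $\Lambda_V$ be the law of the block's summaries when $\theta_0\sim Q_j(\cdot|V)$. The fact quoted above gives
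$$
H(\Lambda_V,\Lambda_{V'})^2\ge2\{1-\exp(-b_jr^2/32)\}\ge\frac{\min(1,b_jr^2)}{32}\ge\frac{b_j}{32(b+r^{-2})}.\tag{7}
$$

*This cannot happen for long.* Let $G_j=\sum_UQ_j(U)^2$, summing over all cells, and let $\Lambda$ be the predictive law of the block's summaries. Bayes' rule gives $Q_{j+1}(U)=Q_j(U)\,d\Lambda_U/d\Lambda$. Thus, in any block and given any kernel, the expected value of $G_{j+1}-G_j$ is
$$
\sum_UQ_j(U)^2\int\Big(\frac{d\Lambda_U}{d\Lambda}-1\Big)^2d\Lambda\ \ge\ \sum_UQ_j(U)^2H(\Lambda_U,\Lambda)^2\ \ge\ 0 .
$$
On the event above, the cells $V$ and $V'$ contribute at least $\beta^2H(\Lambda_V,\Lambda_{V'})^2/2$. By (7), a block of level $i$ increases $G_j$ by at least $\beta^3b_j/\{256(b+r^{-2})\}$ in expectation. Since $0\le G_j\le1$,
$$
\mathrm E\sum_jb_j\,\mathbb I(\text{block }j\text{ has level }i)\le C\alpha^{-3}(i+2)^9(b+4^{-i}r_0^{-2}).
$$

Sum over the possible levels and divide by $m$. Blocks with no level have $F_j(r_0)\le\alpha$, so
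$$
\phi(A)\le\alpha+C\alpha^{-3}(\kappa+A^{-2}).
$$
Take $\alpha=(\kappa+A^{-2})^{1/4}$. If this exceeds one, the lemma is trivial.

### Appendix B: Proof of Theorem 1

Put $\delta=k^{-1/(2D+1)}$. We construct $\tilde{\mathbf y}$ from $T$ and independent randomness, in such a way that
$$
\|\mathrm{Law}(\theta_0,T,\mathbf y)-\mathrm{Law}(\theta_0,T,\tilde{\mathbf y})\|\le C\delta^{1/12}.\tag{8}
$$

This implies the theorem. Let $\theta'$ be drawn from $\pi_{\rm ABC}$, independently of everything else given $T$. By Lemma 1, $(\theta',T,\tilde{\mathbf y})$ has the same law as $(\theta_0,T,\tilde{\mathbf y})$. By (8), this law is within $C\delta^{1/12}$ of the laws of both $(\theta_0,T,\mathbf y)$ and $(\theta',T,\mathbf y)$. The distance between these last two laws is $\mathrm E\|\pi_{\rm ABC}-\pi(\cdot|\mathbf y)\|$, because $T$ is independent of $\theta_0$ given $\mathbf y$.

Write $e_t$ and $R_t$ for the quantities of Section 2.2 in the block containing $t$. As $\kappa\le k^{-8}$, Lemma 3 gives $\phi(A)\le C(A^{-1/2}+k^{-2})$.

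*Most summaries lose little.* We first show that
$$
\gamma:=\frac1m\sum_t\Pr\{e_t(\theta_0)>\delta m^{-1/2}\}\le C\delta^{1/2}.\tag{9}
$$
Choose $t$ uniformly. By (2), $e_t(\theta_0)\le e_*+2\min_aH(\theta_0,\theta_a)$. We treat the two terms in turn.

We have $\Delta\le2k^4m^{-1/2}$ except with probability $k\phi(k^4)\le C/k$. So (6) and Markov's inequality give
$$
\Pr(e_*>\tfrac12\delta m^{-1/2})\le C/k+4^{-k-5}(4k^8+1)\delta^{-2}\le C/k .
$$

Next, $\theta_0$ lies within $\delta^{-1}m^{-1/2}$ of $\theta_1$ except with probability $\phi(1/\delta)\le C\delta^{1/2}$. Given the earlier record and $\theta_1$, partition this ball into at most $(16/\delta^2)^D$ sets of diameter at most $\delta m^{-1/2}/4$. A set of current posterior probability $q$ contains $\theta_0$ but none of $\theta_2,\ldots,\theta_k$ with probability $q(1-q)^{k-1}\le1/k$. Hence
$$
\Pr\{\min_aH(\theta_0,\theta_a)>\tfrac14\delta m^{-1/2}\}\le C\delta^{1/2}+C\delta^{-2D}/k\le C\delta^{1/2}.
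$$
This proves (9).

*The reconstruction.* Put $A=\delta^{-1/6}$ and $\rho=2Am^{-1/2}$, and fix a $(\rho/2)$-net. Take the first training value of a block chosen as in Lemma 3, and let $\hat\theta$ be the nearest net point. The event $\mathcal E=\{H(\theta_0,\hat\theta)\le\rho\}$ fails with probability at most $\phi(A)\le C\delta^{1/12}$.

Given $T$ and $\hat\theta$, draw the $\tilde y_t$ independently. Use $R_t(\cdot|z_t)$ if $e_t(\hat\theta)\le3\rho$, and use $P^t_{\hat\theta}$ otherwise. Conditional laws are defined arbitrarily where their normalising constants vanish.

By Lemma 1, given $\theta_0$, $T$ and $\hat\theta$, both $\mathbf y$ and $\tilde{\mathbf y}$ have product laws. On $\mathcal E$, (2) shows that the first choice implies $e_t(\theta_0)\le5\rho$, and that the second implies $e_t(\theta_0)>\rho$. So on $\mathcal E$ the squared Hellinger distance between the two product laws is at most
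$$
S=\sum_tH\{P^t_{\theta_0},R_t(\cdot|z_t)\}^2\,\mathbb I\{e_t(\theta_0)\le5\rho\}+\sum_{\theta}\sum_tH(P^t_{\theta_0},P^t_\theta)^2\,\mathbb I\{e_t(\theta_0)>\rho\}.
$$
Here $\theta$ runs over the net points within $\rho$ of $\theta_0$, of which there are at most $8^D$. Summing over them removes any dependence on $\hat\theta$.

Condition on $\theta_0$ and on the record up to the choice of $K_t$. This fixes the indicators for $t$, and $z_t$ has law $P_{\theta_0}K_t$. The first squared distance then has mean $e_t(\theta_0)^2$, by definition.

The second has mean at most $4H(\theta_0,\theta)^2$. Indeed, the joint laws of $(y_t,z_t)$ under $\theta_0$ and $\theta$ are at distance $H(\theta_0,\theta)$. Replacing the $z_t$-marginal of the latter by $P_{\theta_0}K_t$ moves it by at most the same amount. The squared distance between the resulting two laws is the mean in question.

It follows from (9) that
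$$
\mathrm ES\le\delta^2+25\rho^2m\gamma+4\cdot8^D\rho^2m\gamma\le\delta^2+CA^2\delta^{1/2}\le C\delta^{1/6}.
$$
The left side of (8) is at most $\Pr(\mathcal E^c)+(\mathrm ES)^{1/2}$. This proves (8), and $\delta^{1/12}=k^{-1/(24D+12)}$.

### Appendix C: Proof of Theorem 3

As in Chatterjee and Diaconis (2018), we bound the size of a weight under the target distribution. Given $T$, normalise the weights to have mean one. Let $\mu$ be the law of one proposal and its simulations, tilted by its weight $W$. The weights are unbiased for the ABC likelihood, so the parameter has law $\pi_{\rm ABC}$ under $\mu$.

Apply Jensen's inequality to the sum of the other weights. The selected proposal lies in a set $B$ with probability at least
$$
\mathrm E_\mu\Big(\frac{n_1\mathbb I_B}{W+n_1-1}\Big)\ge\mu(B)-\mathrm E_\mu\min(1,W/n_1).
$$
It suffices to bound the mean of the last term. After averaging over $T$, the pair $(\theta,T)$ under $\mu$ has the law of $(\theta_0,T)$.

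Let $g_t$ be the probability of the summary $z_t$ under $\theta$, and let $X_t$ be the number of matches. Then $W=W'W''$, where
$$
W'=\frac{q_\theta(T)}{\int q_{\theta'}(T)\pi(d\theta')},\qquad W''=\prod_t\frac{X_t}{n_2g_t}.
$$

Under $\mu$, given $\theta$ and $T$, the $X_t-1$ are independent $\mathrm{Binomial}(n_2-1,g_t)$ variables. So the conditional mean of $W''$ is at most $\exp\{\sum_t(n_2g_t)^{-1}\}$. The exponent has mean at most $mN/n_2\le\eta$. Two uses of Markov's inequality give $W''\le e/\eta$, except with probability $2\eta$.

Partition $\Theta$ into $n_0\le C(\sqrt m/\eta)^D$ sets of diameter at most $\eta/\sqrt m$. Let $V$ be the set containing $\theta$, and let $q_V$ be the mean of $q_{\theta'}$ under $\pi(\cdot|V)$. The corresponding laws of $T$ are within $\eta$ in total variation, so $q_\theta\le2q_V$ except with probability $2\eta$. Also $\pi(V)\ge\eta/n_0$ except with probability $\eta$. Outside these events, $W'\le2n_0/\eta$.

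Thus $W\le2en_0/\eta^2$ except with probability $5\eta$. Taking $n_1\ge2en_0/\eta^3$ gives the result.

### Appendix D: Fisher Information in the Change-point Model

The model is defined for all $\theta\in[0,2]$, and its laws are mutually absolutely continuous. Let $0\le a\le1$ be a function of the data that is not almost surely zero. Then $g(\theta)=\int a\,dP_\theta$ is positive and continuous. We claim that $g$ is absolutely continuous on $[0,1]$ and that, for an absolute constant $c_0$,
$$
\int_0^1\frac{(g')^2}{g}\,d\theta\le c_0\int_0^2g\log^2(e^2/g)\,d\theta.\tag{10}
$$

Fix $\xi\in[0,1]$, and put $g_0=g(\xi)$ and $\nu=\log(e^2/g_0)\ge2$. Under $P_\xi$, the process $B_s=y(\xi+s)-y(\xi)$ is a Brownian motion, and
$$
L_s=\frac{dP_{\xi+s}}{dP_\xi}=e^{B_s-s/2}=1+\int_0^sL\,dB .
$$
For $s\le1/\nu$ we have $\|L_s\|_\nu\le e^{1/2}$. Also $\|a\|_{\nu/(\nu-1)}\le g_0^{1-1/\nu}\le eg_0$.

A continuous martingale $X$ started at zero satisfies $\|X_s\|_\nu\le2\sqrt\nu\,\|\langle X\rangle_s^{1/2}\|_\nu$ (Carlen and Krée, 1991). Combine this with the inequalities of Hölder and Minkowski. For any step function $\psi$ on $[0,1/\nu]$, we obtain
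$$
\Big|\int\psi(s)\,dg(\xi+s)\Big|=\Big|\mathrm E_\xi\Big(a\int\psi L\,dB\Big)\Big|\le9g_0\sqrt\nu\,\|\psi\|_2 .
$$
So $g$ is absolutely continuous on $[\xi,\xi+1/\nu]$, and $\int(g')^2\le81\nu g_0^2$ there.

On the shorter interval $J=[\xi,\xi+1/(324\nu)]$, it follows that $|g-g_0|\le g_0/2$, and hence that $\log(e^2/g)\ge\nu/2$. Therefore
$$
\int_J\frac{(g')^2}g\le162\,\nu g_0,\qquad\int_Jg\log^2(e^2/g)\ge\frac{\nu g_0}{2592}.
$$
Since $g$ is bounded away from zero, finitely many consecutive intervals of this kind cover $[0,1]$, and they all lie in $[0,2]$. Summing over them proves (10).

Now apply (10) with $a(y)=K(z|y)/K^*(z)$, multiply by $K^*(z)$, and integrate over $z$. The left side becomes the prior mean of the Fisher information. The right side becomes $c_0\int_0^2\mathrm E_\theta\log^2\{e^2/g_Z(\theta)\}\,d\theta$. We have $\mathrm E_\theta\{1/g_Z(\theta)\}\le N$, and $\log^2$ is concave on $[e,\infty)$. By Jensen's inequality the right side is at most $2c_0\log^2(e^2N)$, as required.
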